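\documentclass[10pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,mathrsfs}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathscr{C}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\hE}{\hat{E}}
\newcommand{\step}[1]{\par\medskip\noindent\fbox{#1}\ }
\allowdisplaybreaks

\title{Optimal Rates and a Sharp Constant for the R-learner\\ with Continuous Treatments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\ell_2$-regularized R-learner of Zhang, Kong and Yang estimates the conditional average effect of a continuous treatment from black-box nuisance estimates. With $d$ covariates, smoothness $p>d+1$ and nuisance errors $r_m,r_\varpi=o(n^{-1/4})$, its known pointwise rate is $n^{-1/2+(d+1)/(4p)}$. We show that the same estimator attains the optimal rate $n^{-p/(2p+d+1)}$ for every $p>0$ and every penalty, with no eigenvalue condition. Under an infinite penalty it is doubly robust, and Wald intervals need only $r_mr_\varpi=o(n^{-1/2})$. We then find the minimax rate for nuisance errors of all sizes, at a point and in every $L^q$ norm, and attain it without knowing these errors. Finally, when both nuisance estimates are locally consistent, the shortest honest equal-tailed interval of fixed length has half-length asymptotic to $\mathsf C(z_{\alpha/2}\sigma n^{-1/2}+r_mr_\varpi)^{2p/(2p+d+1)}$, and we identify the constant $\mathsf C$.
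\end{abstract}

\section{Introduction}
The response to a dose, a price or a length of exposure usually varies from one subject to another. With covariates $X\in\RR^d$, a continuous treatment $T$ and potential outcomes $Y^{(t)}$, this variation is described by
\[
\tau(x,t)=E\big(Y^{(t)}-Y^{(0)}\mid X=x\big).
\]
For a binary treatment, the R-learner \citep{robinson,nie} and other orthogonal learners \citep{foster,kennedy23} estimate the effect with a second-order dependence on nuisance errors. \citet{zky} carried the R-learner over to continuous treatments by adding a Tikhonov penalty $\rho$ to the R-loss. Their Theorem~3 gives the pointwise rate $n^{-1/2+(d+1)/(4p)}$, asymptotic normality and confidence intervals for a B-spline implementation. It requires smoothness $p>d+1$, both nuisance errors to be $o_P(n^{-1/4})$, a penalty that is not too small, and a lower bound on the nonzero eigenvalues of a singular Gram matrix.

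Optimality has been studied in neighbouring problems. For a binary treatment and H\"older nuisance functions, \citet{kbrw} obtained pointwise minimax rates, \citet{houli} examined the role of the covariate density, and \citet{liuneykov} treated global losses. For continuous treatments, much of the theory concerns the dose-response curve averaged over covariates \citep{kennedy17,bonvini,kimwang}. When only error bounds on the nuisance estimates are given, the relevant theory is the structure-agnostic one of \citet{bkw}, which has produced sharp rates for scalar parameters \citep{jin,hu}. To our knowledge, neither the optimal rate nor the optimal constant for $\tau(x,t)$ has been published in that setting.

In this article, we strengthen the theorem of \citet{zky} in three steps. Theorem~\ref{t1} gives a faster rate and inference for their estimator under weaker conditions, for all $\rho\in[0,\infty]$. Theorem~\ref{t2} determines the minimax risk as a function of the sample size and both nuisance errors. The endpoint $\rho=\infty$ is optimal under their smoothness condition, and the endpoint $\rho=0$ is optimal when only $\tau$ is smooth. Theorem~\ref{t3} passes from rates to the exact asymptotic constant for confidence intervals.

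Several tools are borrowed. Our matrix bounds extend the stability theory of spline least squares \citep{huang,chen}, using the decay of inverses of band matrices \citep{demko}. The lower bounds use random-sign mixtures as in \citet{robins}, \citet{bkw} and \citet{jin}. The adaptive rule is a variant of the reversed Lepski method that \citet{liugao} used for contaminated data. The sharp constant builds on optimal recovery and renormalization \citep{donoholow,donoho,armstrong}. All proofs are in the Supplementary Material.

\subsection{Setup and notation}
We observe $n$ independent copies of $(X,T,Y)$, where $(X,T)\in[0,1]^D$, $D=d+1$ and $d\ge1$. Let $f$ be the density of $X$ and $\varpi(t\mid x)$ that of $T$ given $X=x$. Put
\[
m(x)=E(Y\mid X=x),\quad \mu(x,t)=E(Y\mid X=x,T=t),\quad \tilde\tau=\mu-m,\quad \varepsilon=Y-\mu(X,T).
\]
As in the proofs of \citet{zky}, the estimates $\hat m$ and $\hat\varpi$ come from an independent sample, and we treat them as fixed. Write $u=m-\hat m$ and
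\[
E_\varpi g(x)=\int g(x,t)\varpi(t\mid x)\,dt,\quad \hE g(x)=\int g(x,t)\hat\varpi(t\mid x)\,dt,\quad \CC g(x,t)=g(x,t)-g(x,0).
\]

\begin{assumption}[Identification]\label{a1}
$Y=Y^{(T)}$, and the potential outcomes are independent of $T$ given $X$. Thus $\tau=\CC\mu=\CC\tilde\tau$.
\end{assumption}
\begin{assumption}[Positivity and noise]\label{a2}
The densities $f$ and $\varpi$ take values in $[\epsilon,1/\epsilon]$, each $\hat\varpi(\cdot\mid x)$ is a density bounded by $1/\epsilon$, and $E(\varepsilon^2\mid X,T)\le\sigma^2$.
\end{assumption}
\begin{assumption}[Nuisance errors]\label{a3}
For some $r_m,r_\varpi\in(0,1]$, which may depend on $n$,
\[
\|u\|_\infty\le1,\qquad E\{u^2(X)\}\le r_m^2,\qquad \sup_x\int\frac{\{\varpi(t\mid x)-\hat\varpi(t\mid x)\}^2}{\varpi(t\mid x)}\,dt\le r_\varpi^2 .
\]
\end{assumption}
Under positivity, $r_m$ and $r_\varpi$ are the error measures of \citet{zky} up to constants. The condition on $\hat\varpi$ can be enforced by $L^2$ projection onto the densities bounded by $1/\epsilon$, which does not increase its $L^2$ error.

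For $p>0$, let $p_0=\lceil p\rceil-1$ and define
\[
[g]_p=\max_{|s|=p_0}\sup_{y\ne y'}\frac{|\partial^sg(y)-\partial^sg(y')|}{\|y-y'\|^{p-p_0}},\qquad \|g\|_{(p)}=\max\Big\{[g]_p,\ \max_{|s|\le p_0}\|\partial^sg\|_\infty\Big\}.
\]
Let $\Lambda=\{g:\|g\|_{(p)}\le c\}$ on $[0,1]^D$. We use two smoothness conditions:
\[
\text{(S)}\ \ \tilde\tau\in\Lambda;\qquad\qquad \text{(S$^+$)}\ \ \tau=\CC\theta\ \text{ for some }\theta\in\Lambda .
\]
Condition (S) is that of \citet{zky}. It also restricts the propensity score, since $\tilde\tau=\tau-E_\varpi\tau$. Condition (S$^+$) is weaker and holds whenever $\tau\in\Lambda$.

We write $P_n$ for the sample mean, $\|\cdot\|_q$ for Lebesgue norms and $\|\cdot\|_P$ for the $L^2(P)$ norm. Constants denoted by $C$, or hidden in $\lesssim$ and $\asymp$, do not depend on $n$, $\rho$, $r_m$, $r_\varpi$, the sieve dimension or the law $P$. The nuisance errors in a window of width $h$ are measured by
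\[
e_m(h)=\min(1,\,r_mh^{-d/2}),\qquad e_\varpi(h)=\min(1,\,r_\varpi h^{-1/2}).
\]

\section{The regularization path of the continuous-treatment R-learner}
\subsection{The rescaled R-loss}
At the population level, the learner of \citet{zky} minimizes $E\{Y-\hat m-(g-\hE g)\}^2+\rho E(g^2)$, multiplies the minimizer by $1+\rho$, and applies $\CC$. Absorbing the factor $1+\rho$ into $g$ gives the equivalent loss
\begin{equation}\label{loss}
L_\lambda(g)=E\big[(1-\lambda)(g-\hE g)^2+\lambda g^2-2(g-\hE g)(Y-\hat m)\big],\qquad \lambda=\frac{\rho}{1+\rho}.
\end{equation}
This loss is defined for all $\lambda\in[0,1]$, so the learner extends to $\rho=0$ and $\rho=\infty$.

\subsection{Double robustness under an infinite penalty}
\begin{proposition}\label{p1}
Suppose Assumptions \ref{a1}--\ref{a3} hold and $\tilde\tau\in L^2(P)$. Let $b=u\,(1-\hat\varpi/\varpi)$.
\begin{itemize}
\item[(i)] For all $g\in L^2(P)$, $L_1(g)=\|g-\tilde\tau-b\|_P^2-\|\tilde\tau+b\|_P^2$. Moreover, $\|b\|_P\le r_mr_\varpi$.
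\item[(ii)] If $\hat m=m$ and $\lambda<1$, then $\tilde\tau$ minimizes $L_\lambda$ only if $\hE\tilde\tau=0$ almost surely.
\end{itemize}
\end{proposition}
With $\rho=\infty$, the learner is therefore least squares for $\tilde\tau$, perturbed by a function of norm at most $r_mr_\varpi$. With a finite penalty, an error in $\hat\varpi$ generally moves the minimizer even when $m$ is known.

\section{Sieve implementation and theoretical properties}
\subsection{Convergence rate and inference}
Let $\Psi(x,t)\in\RR^K$ be the tensor-product B-spline basis with $k$ functions per coordinate, fixed order at least $\lceil p\rceil$ and bounded mesh ratio. We scale it so that its entries sum to one. Put $K=k^D$, $h=1/k$, $\hat\Gamma=\hE\Psi$ and
\[
\Sigma=K\big\{(1-\lambda)(\Psi-\hat\Gamma)(\Psi-\hat\Gamma)^\T+\lambda\Psi\Psi^\T\big\},\qquad \hat G=P_n\Sigma .
\]
With $\hat G^{-}$ the Moore--Penrose inverse, the sample version of \eqref{loss} gives
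\[
\hat\phi=\hat G^{-}P_n\big\{K(\Psi-\hat\Gamma)(Y-\hat m)\big\},\qquad \hat\tau(x,t)=a^\T\hat\phi,\qquad a=\Psi(x,t)-\Psi(x,0).
\]
For $0<\rho<\infty$ this is the estimator of \citet{zky}. We estimate its variance by
\[
\hat\sigma^2=P_n\big(a^\T\hat G^{-}\hat\xi\big)^2,\qquad \hat\xi=K(\Psi-\hat\Gamma)(Y-\hat m)-\Sigma\hat\phi .
\]

\begin{theorem}\label{t1}
Suppose Assumptions \ref{a1}--\ref{a3} hold, $p>0$, $K\to\infty$ and $K\log n/n\to0$. Suppose either that {\rm(S)} holds and $\rho=\rho_n\in[0,\infty]$ is arbitrary, or that {\rm(S$^+$)} holds and $\rho=0$. Fix $(x_0,t_0)$ with $t_0>0$, and let
\[
B_\rho(h)=\Big\{e_m(h)+\frac{r_\varpi}{1+\rho}\Big\}\,e_\varpi(h).
\]
\begin{itemize}
\item{\rm(Consistency).} $|\hat\tau(x_0,t_0)-\tau(x_0,t_0)|=O_P\{h^p+(K/n)^{1/2}+B_\rho(h)\}$.
\item{\rm(Limiting distribution).} Suppose also that $E(\varepsilon^2\mid X,T)$ is bounded away from zero, that $E(|\varepsilon|^{2+c_0}\mid X,T)$ is bounded for some $c_0\in(0,2]$, and that $h^p+B_\rho(h)=o\{(K/n)^{1/2}\}$. Then, for a deterministic $\tilde\sigma\asymp K^{1/2}$,
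\[
\sqrt n\,\tilde\sigma^{-1}\{\hat\tau(x_0,t_0)-\tau(x_0,t_0)\}\leadsto\mathcal N(0,1).
\]
\item{\rm(Confidence interval).} Under the same conditions, $\hat\sigma/\tilde\sigma\to1$ in probability.
\end{itemize}
\end{theorem}

If $r_m,r_\varpi\lesssim n^{-1/4}$, then $B_\rho(h)\lesssim(K/n)^{1/2}$, and the choice $K\asymp n^{D/(2p+D)}$ gives the oracle rate $n^{-p/(2p+D)}$. This exponent exceeds that of \citet{zky} by $D^2/\{4p(2p+D)\}$. Their eigenvalue condition holds automatically, by Lemma~\ref{l1}(i), and $\hat\sigma$ needs no separate estimate of $\mu$.

For $\rho=\infty$ we have $B_\rho(h)\le r_mr_\varpi K^{1/2}$. The Wald interval is then valid whenever $r_mr_\varpi=o(n^{-1/2})$ and $n^{D/(2p+D)}\ll K\ll n/\log n$.

\subsection{Minimax rates for nuisance errors of all sizes}
Fix $\bar\sigma\ge4\sigma$. Let $\PP$ be the set of laws that satisfy Assumptions \ref{a1}--\ref{a3}, condition (S), and $E\{\exp(|\varepsilon|/\bar\sigma)\mid X,T\}\le2$. Define $\PP^+\supset\PP$ in the same way with (S$^+$). Let $\mathcal R_q(\PP)$ be the minimax value of $E\|\hat\tau-\tau\|_q$ over all estimators. Let $\mathcal R_{\rm pt}(\PP)$ be the minimax absolute error at a fixed $(x_0,t_0)$ with $t_0>0$. The lower bounds allow any $\hat m$, and any $\hat\varpi$ of the following kind, such as $\hat\varpi\equiv1$.

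\begin{assumption}[Regular propensity estimate]\label{a4}
$2\epsilon\le\hat\varpi\le1/(2\epsilon)$ and $\|\hat\varpi\|_{(p)}\le c'$ for a fixed $c'$.
\end{assumption}

Define
\begin{equation}\label{Delta}
\Delta_q=\sup\big\{h^p(h')^{d/q}:\ 0<h\le h'\le1,\ h^p\le e_m(h')e_\varpi(h)\big\},\qquad \Delta^+=\min\big\{r_\varpi,\ r_\varpi^{4p/(2p+1)}\big\}.
\end{equation}
The best $K$ depends on the unknown nuisance errors, so we combine several resolutions. Let $k_0$ be the spline order and $h_s=2^{-s}/k_0$. Let $\hat\tau_s$ be the R-learner with $k=1/h_s$. Starting from $\check\tau_0=0$, define at each $(x,t)$
\begin{equation}\label{clip}
\check\tau_s=\text{the point of }\big[\check\tau_{s-1}-Lh_{s-1}^p,\ \check\tau_{s-1}+Lh_{s-1}^p\big]\text{ nearest to }\hat\tau_s .
\end{equation}
The estimator $\check\tau$ is the iterate at the last $s$ with $h_s\ge n^{-1/(2p+D)}$. Here $L$ is a large enough constant, determined by $p$, $d$, $c$, $\epsilon$ and the spline basis.

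\begin{theorem}\label{t2}
Suppose Assumption \ref{a4} holds. For every $p>0$ and all large $n$, uniformly in $r_m,r_\varpi\in(0,1]$,
\begin{align*}
\mathcal R_{\rm pt}(\PP)&\asymp n^{-p/(2p+D)}+\Delta_\infty,\\
\mathcal R_q(\PP)&\asymp n^{-p/(2p+D)}+\Delta_q\qquad(1\le q<\infty),\\
\mathcal R_\infty(\PP)&\asymp(\log n/n)^{p/(2p+D)}+\Delta_\infty .
\end{align*}
The same statements hold for $\PP^+$ with $\Delta^+$ added to each right-hand side. The estimator $\check\tau$ attains all these rates, with $\rho=\infty$ over $\PP$ and with $\rho=0$ over $\PP^+$. The upper bounds do not require Assumption~\ref{a4}.
\end{theorem}

The supremum in \eqref{Delta} is attained at $h'=h$ when $q=\infty$, and at $h'=1$ when $q\le2$. Hence
\[
\Delta_\infty=\min\Big\{(r_mr_\varpi)^{\frac{2p}{2p+d+1}},\ r_m^{\frac{2p}{2p+d}},\ r_\varpi^{\frac{2p}{2p+1}}\Big\},\qquad \Delta_q=\min\Big\{r_m,\ (r_mr_\varpi)^{\frac{2p}{2p+1}}\Big\}\quad(q\le2).
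\]
The pointwise oracle rate is therefore attainable over $\PP$ if and only if
\[
\min\big\{n^{1/2}r_mr_\varpi,\ \ n^{(2p+d)/(4p+2D)}r_m,\ \ n^{(2p+1)/(4p+2D)}r_\varpi\big\}=O(1).
\]
Even in $L^2$, the nuisance cost is larger than the product $r_mr_\varpi$. The reason is that an error confined to doses near zero shifts $\tau(x,t)$ at every other dose. If $r_m=r_\varpi=r$ and $p\ge d/2$, then $\Delta_q=\max\{r^{4p/(2p+1)},r^{4(p+d/q)/(2p+D)}\}$, which has an elbow at $q=2+1/p$.

\subsection{The shortest confidence interval}
Fix an interior point $(x_0,t_0)$ and a density $f$ with values in $[\epsilon,1/\epsilon]$ that is continuous at $x_0$. Let $\PP_f$ consist of the laws in $\PP$ with covariate density $f$. For $\alpha\in(0,1)$, let $\ell_n(\alpha)$ be the infimum of all $\ell$ for which some estimator $\hat\tau$ satisfies
\[
P\{\hat\tau-\tau(x_0,t_0)>\ell\}\le\alpha/2\quad\text{and}\quad P\{\hat\tau-\tau(x_0,t_0)<-\ell\}\le\alpha/2\qquad\text{for all }P\in\PP_f .
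\]
Put $\gamma=2p/(2p+D)$, $\Omega_0=\RR^d\times[0,\infty)$ and $\Omega_1=\RR^D$. Let $A_j$ be the best constant in
\begin{equation}\label{GN}
|g(0)|\le A_j\,[g]_p^{1-\gamma}\,\|g\|_2^{\gamma}\qquad\text{for compactly supported $g$ on }\Omega_j .
\end{equation}
With $\nu_0=f(x_0)\hat\varpi(0\mid x_0)$ and $\nu_1=f(x_0)\hat\varpi(t_0\mid x_0)$, set
\[
S_j=\big(A_jc^{1-\gamma}\nu_j^{-\gamma/2}\big)^{2/(2-\gamma)},\qquad \mathsf C=(S_0+S_1)^{1-\gamma/2}.
\]

\begin{theorem}\label{t3}
Suppose Assumption \ref{a4} holds. Let $\delta=z_{\alpha/2}\sigma n^{-1/2}+r_mr_\varpi$, where $z_{\alpha/2}$ is the upper $\alpha/2$ standard normal quantile, and let $h=\delta^{2/(2p+D)}$. If $e_m(h)\to0$ and $e_\varpi(h)\to0$, then
\[
\ell_n(\alpha)=\{1+o(1)\}\ \mathsf C\,\Big(\frac{z_{\alpha/2}\,\sigma}{\sqrt n}+r_mr_\varpi\Big)^{2p/(2p+d+1)} .
\]
\end{theorem}

The product of the nuisance errors thus adds to the sampling error with coefficient exactly one, whether it is smaller than $n^{-1/2}$, comparable to it, or larger. The hypothesis on $e_m$ and $e_\varpi$ holds, for example, if $r_m\asymp r_\varpi\to0$ and $p>(d-1)/2$. The upper bound comes from the one-step correction \eqref{onestep} of the R-learner with $\rho=\infty$.

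For $p\le1$, the extremal function in \eqref{GN} is $(1-\|y\|^p)_+$. If $\mathrm v_D$ is the volume of the unit ball, this gives $A_1=[2p^2\mathrm v_D/\{(D+p)(D+2p)\}]^{-\gamma/2}$ and $A_0=2^{\gamma/2}A_1$.

\begin{remark}[Scope of the sharp constant]
The interval in Theorem~\ref{t3} uses $p$, $c$, $\sigma$, $f(x_0)$ and the bound $r_mr_\varpi$. If only the total non-coverage is restricted to $\alpha<1/2$, the best fixed half-length lies between $\ell_n(2\alpha)$ and $\ell_n(\alpha)$. These are asymptotically equal when $r_mr_\varpi\gg n^{-1/2}$. In other cases we do not claim the exact constant for that criterion.
\end{remark}

\newpage
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\section*{\Large Supplementary material}

\section{Preliminaries}
\noindent\textbf{B-splines.} Index the basis by $i=(j,l)\in\{1,\dots,k\}^d\times\{1,\dots,k\}$, so that $\Psi_i(x,t)=\psi_j(x)\psi_l(t)$. We use three standard facts \citep[Chapters 4 and 12]{schumaker}.
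\begin{itemize}
\item[(B1)] The univariate B-splines are nonnegative and sum to one. Each is supported on a bounded number of consecutive knot intervals, whose lengths are of order $h$.
\item[(B2)] $K\int(\phi^\T\Psi)^2\,dx\,dt\asymp\|\phi\|^2$ for all $\phi\in\RR^K$.
\item[(B3)] For each $\theta\in\Lambda$ there is $\phi^*$ such that $\zeta=\theta-\Psi^\T\phi^*$ satisfies $\|\zeta\|_\infty\lesssim h^p$.
\end{itemize}
Under (S) we take $\theta=\tilde\tau$. By (B1) and Assumption~\ref{a2},
\begin{equation}\label{Gam}
0\le\hat\Gamma_i(x)\le Ch\,\psi_j(x),\qquad E(\Psi_i+\hat\Gamma_i)\le C/K .
\end{equation}

\noindent\textbf{Matrices.} Let $\hat Q=KP_n(\Psi\Psi^\T)$ and $\hat R=KP_n\{(\Psi-\hat\Gamma)(\Psi-\hat\Gamma)^\T\}$, with expectations $Q$ and $R$. Then $\hat G=\lambda\hat Q+(1-\lambda)\hat R$. Let $J$ be the orthogonal projection $(J\phi)_{jl}=k^{-1}\sum_{l'}\phi_{jl'}$. Since $J\Psi(x,t)$ does not depend on $t$,
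\[
J(\Psi-\hat\Gamma)=0,\qquad Ja=0,\qquad JR=J\hat R=0 .
\]
The matrix $\hat G$ degenerates as $\rho\to0$, so we work with
\[
\hat H=\lambda\hat Q+(1-\lambda)(\hat R+\hat QJ\hat Q),\qquad H=\lambda Q+(1-\lambda)(R+QJQ).
\]
Absolute values and $\le$ act entrywise on vectors and matrices, while $\succeq$ is the semidefinite order. The symbol $M$ denotes a deterministic matrix of the form
\[
M_{ii'}=C\omega^{|j-j'|}\big(\omega^{|l-l'|}+1/k\big),\qquad 0<\omega<1,
\]
where $|j-j'|$ is the $\ell_1$ distance and the constants $C,\omega$ may change between appearances. Such matrices have bounded row and column sums, and hence bounded spectral norm. A product of two is bounded by a third, with $\omega^{1/2}$ in place of $\omega$.

\section{Technical lemmas}
\begin{lemma}\label{l1}
Suppose Assumption \ref{a2} holds and $\eta_n=(K\log n/n)^{1/2}$ is less than a small enough constant. On an event $\mathcal E$ of probability at least $1-n^{-2}$, the following hold for all $\lambda\in[0,1]$.
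\begin{itemize}
\item[(i)] The eigenvalues of $Q,\hat Q,H,\hat H$ lie in $[1/C,C]$, and $R,\hat R\succeq(I-J)/C$.
\item[(ii)] $|\hat Q|,|\hat R|,|\hat Q^{-1}|,|H^{-1}|,|\hat H^{-1}|\le M$, and $|\hat H^{-1}-H^{-1}|\le\eta_nM$.
\item[(iii)] $\hat G\hat H^{-1}\phi=\phi$ whenever $J\phi=0$.
\end{itemize}
\end{lemma}
\begin{proof}
The variable $K\Psi_i\Psi_{i'}$ is at most $K$ and has mean $O(1)$. It vanishes unless $|j-j'|+|l-l'|\le C$. By \eqref{Gam}, the $(i,i')$ entry of $K\{(\Psi-\hat\Gamma)(\Psi-\hat\Gamma)^\T-\Psi\Psi^\T\}$ is bounded by $ChK$ and has absolute mean $O(h)$. It vanishes unless $|j-j'|\le C$. By Bernstein's inequality and a union bound, there is an event $\mathcal E$ of the stated probability on which all these sample means are within $C\eta_n$ and $Ch\eta_n$, respectively, of their expectations. On $\mathcal E$,
\begin{equation}\label{dev}
|Q|,|\hat Q|,|R|,|\hat R|\le M,\qquad |\hat Q-Q|,\ |\hat R-R|,\ |\hat H-H|\le\eta_nM ,
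\end{equation}
and the entries of $R-Q$ and $\hat R-\hat Q$ are $O(1/k)$.

\step{Proof of (i)} The claim for $Q$ follows from (B2). Let $g=\phi^\T\Psi$. The function $\int_0^1g(x,t)\,dt$ equals $\Psi^\T\phi'$ for some $\phi'$ in the range of $J$. Since the mean minimizes squared error,
\[
\phi^\T R\phi\ge\epsilon^2K\int(g-\hE g)^2\ge\epsilon^2K\int(g-\Psi^\T\phi')^2\gtrsim\|\phi-\phi'\|^2\ge\|(I-J)\phi\|^2 .
\]
Both bounds pass to $\hat Q$ and $\hat R$ by \eqref{dev} and $(\hat R-R)J=0$. Next, $\|J\phi\|\lesssim\|JQJ\phi\|\lesssim\|JQ\phi\|+\|(I-J)\phi\|$, so
\[
\phi^\T(R+QJQ)\phi\gtrsim\|(I-J)\phi\|^2+\|JQ\phi\|^2\gtrsim\|\phi\|^2 .
\]
This bounds $H$ from below, and \eqref{dev} bounds it from above. The same argument applies to $\hat H$.

\step{Proof of (ii)} Consider a symmetric matrix $\mathsf A$ with spectrum in $[1/C,C]$, whose entries vanish when a pseudo-distance between the indices exceeds a constant. In the series $\mathsf A^{-1}=C^{-1}\sum_{s\ge0}(I-\mathsf A/C)^s$, only terms with $s\gtrsim N$ contribute to a block whose index sets are at distance $N$. That block therefore has spectral norm $O(\omega^N)$ for some $\omega<1$.

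Applied to $Q$ with the distance $|j-j'|+|l-l'|$, this gives $|Q^{-1}|\le M$. Applied to $H$ with $|j-j'|$, it shows that the $k\times k$ block $(j,j')$ of $H^{-1}$ has spectral norm $O(\omega^{|j-j'|})$.

Now let $F=H-Q=(1-\lambda)(R-Q+QJQ)$. Its entries are $O(1/k)$ and vanish unless $|j-j'|\le C$. Each row of $F$ thus consists of boundedly many blocks of Euclidean norm $O(k^{-1/2})$. Hence $|(FH^{-1}F)_{ii'}|\lesssim k^{-1}\omega^{|j-j'|}$, and the identity
\[
H^{-1}=Q^{-1}-Q^{-1}FQ^{-1}+Q^{-1}(FH^{-1}F)Q^{-1}
\]
gives $|H^{-1}|\le M$. The same proof applies to $\hat Q^{-1}$ and $\hat H^{-1}$. The last claim follows from \eqref{dev} and $\hat H^{-1}-H^{-1}=\hat H^{-1}(H-\hat H)H^{-1}$.

\step{Proof of (iii)} Let $w=\hat H^{-1}\phi$. Then $0=J\hat Hw=\{\lambda I+(1-\lambda)J\hat QJ\}J\hat Qw$. The matrix in braces is positive definite on the range of $J$. Thus $J\hat Qw=0$, and $\hat Gw=\hat Hw=\phi$.
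\end{proof}

Let $u^*$ be the Hardy--Littlewood maximal function of $u$, where $u$ is extended by zero outside $[0,1]^d$. The $L^2$ maximal inequality gives $\|u^*\|_2\lesssim r_m$.

\begin{lemma}\label{l2}
Suppose Assumptions \ref{a1}--\ref{a3} hold, together with either {\rm(S)}, or {\rm(S$^+$)} and $\rho=0$. Let $\xi=K(\Psi-\hat\Gamma)(Y-\hat m)-\Sigma\phi^*$. Then, for $s\ge1$,
\begin{equation}\label{mom}
|E\xi_i|\lesssim h^p+B_\rho(h),\qquad E|\xi_i|^s\le C^sK^{s-1}\sup E\{(1+|\varepsilon|)^s\mid X,T\}.
\end{equation}
On $\mathcal E$, at every $(x,t)$,
\begin{gather}
\hat\tau-\tau=a^\T\hat H^{-1}P_n\xi-\CC\zeta,\label{rep}\\
|\hat\tau-\tau|\le C_1\big[h^p+\min\{e_m(h),u^*(x)\}e_\varpi(h)+(1-\lambda)r_\varpi e_\varpi(h)\big]+W,\label{loc}
\end{gather}
where $W=|a|^\T M|P_n\xi-E\xi|$.
\end{lemma}
\begin{proof}
We have $Y-\hat m=\varepsilon+u+\theta-E_\varpi\theta$, and $E_\varpi\theta=0$ if $\lambda>0$. Substituting $\Psi^\T\phi^*=\theta-\zeta$ gives
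\[
\xi/K=(\Psi-\hat\Gamma)\{\varepsilon+u_\lambda+(1-\lambda)(\zeta-\hE\zeta)\}+\lambda\Psi\zeta-\lambda\hat\Gamma\tilde\tau,\qquad u_\lambda=u+(1-\lambda)(\hE\theta-E_\varpi\theta).
\]
Thus $|\xi_i|\lesssim K(\Psi_i+\hat\Gamma_i)(1+|\varepsilon|)$, and \eqref{Gam} gives the moment bound.

The terms in $\varepsilon$ and $\hat\Gamma\tilde\tau$ have mean zero, and those in $\zeta$ contribute $O(h^p)$ to $E\xi_i$. The remaining contribution is
\[
K\int\psi_j(x)u_\lambda(x)f(x)\int\psi_l(t)(\varpi-\hat\varpi)(t\mid x)\,dt\,dx .
\]
By boundedness and the Cauchy--Schwarz inequality, the inner integral is $O\{he_\varpi(h)\}$ and $|\hE\theta-E_\varpi\theta|\lesssim r_\varpi$. With $\bar u_j=h^{-d}\int\psi_j|u|$, we obtain
\begin{equation}\label{mean}
|E\xi_i|\lesssim h^p+\{\bar u_j+(1-\lambda)r_\varpi\}e_\varpi(h).
\end{equation}
In the same way $\bar u_j\lesssim e_m(h)$, which completes \eqref{mom}.

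By Lemma~\ref{l1}(iii), the normal equations are solvable on $\mathcal E$, so $\hat G(\hat\phi-\phi^*)=P_n\xi$. The same lemma gives $a=\hat G\hat H^{-1}a$. Since $a^\T\phi^*=\tau-\CC\zeta$, this proves \eqref{rep}.

It follows that $|\hat\tau-\tau|\le Ch^p+|a|^\T M|E\xi|+W$, where $\sum_i|a_i|\le2$. If $a_{jl}\ne0$, the support of $\psi_{j'}$ lies within distance $C(1+|j-j'|)h$ of $x$. Hence $\bar u_{j'}\lesssim(1+|j-j'|)^d\min\{e_m(h),u^*(x)\}$. The decay of $M$ absorbs the polynomial factor, and \eqref{mean} gives \eqref{loc}.
\end{proof}

Let $\GG_g$ be the law under which $X\sim f$, $T\mid X\sim\hat\varpi$ and $Y=\hat m(X)+g(X,T)+\sigma Z$, with $Z$ an independent standard normal variable. The next lemma writes this Gaussian experiment as a mixture of laws that share a different treatment effect.

\begin{lemma}\label{l3}
Suppose Assumption \ref{a4} holds. Let $\theta\in\Lambda$, and let $u_0(x)$ and $v(x,t)$ satisfy $|u_0|\le\sigma/2$, $|v|\le1/2$ and $\hE v=0$. Put $g=\theta-\hE\theta+u_0v$. For each measurable $\varsigma:[0,1]^d\to\{-1,1\}$ there is a law $P_\varsigma$ with covariate density $f$ that satisfies Assumptions \ref{a1}--\ref{a2} and the exponential moment bound, and has
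\[
\varpi=\hat\varpi(1+\varsigma v),\quad u=\varsigma\{u_0+\hE(\theta v)\},\quad \tilde\tau=\theta-\hE\theta-\varsigma\hE(\theta v),\quad \tau=\CC\theta .
\]
Moreover, $\GG_g^n$ is a total variation limit of finite mixtures of the laws $P_\varsigma^n$.
\end{lemma}
\begin{proof}
Define
\[
\frac{dP_\varsigma}{d\GG_g}=(1+\varsigma v)\Big\{1+\varsigma u_0(1-\varsigma v)\frac{\operatorname{sign}Z}{\sigma E|Z|}\Big\}=1+\varsigma\Big\{v+u_0(1-v^2)\frac{\operatorname{sign}Z}{\sigma E|Z|}\Big\}.
\]
This is positive because $E|Z|>3/4$. The first form shows that $X\sim f$ and $\varpi=\hat\varpi(1+\varsigma v)\in[\epsilon,1/\epsilon]$. Given $(X,T)$, the law of $|Z|$ is unchanged, and $\sigma Z$ has mean $\varsigma u_0-u_0v$. Therefore $\mu=\hat m+\theta-\hE\theta+\varsigma u_0$, which gives the stated formulas.

The conditional variance is at most $\sigma^2$. Also $|\varepsilon|\le\sigma(|Z|+1)$ and $E\exp\{(|Z|+1)/4\}<2$. To meet Assumption~\ref{a1}, generate $Y^{(t)}$ from the conditional law at $(X,t)$, independently of $T$ given $X$.

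Finally, divide $[0,1]^d$ into $N$ cells of equal probability and give them independent symmetric signs. By the second form of the density, the resulting mixture of $P_\varsigma^n$ has density one with respect to $\GG_g^n$ whenever the $n$ covariates lie in distinct cells. This event has probability at least $1-n^2/N$. Let $N\to\infty$.
\end{proof}

We use Lemma~\ref{l3} as follows. The propensity bound in Assumption~\ref{a3} holds for $P_\varsigma$ if $\hE v^2\le(1-\|v\|_\infty)r_\varpi^2$. Suppose all $P_\varsigma$ belong to a model. Then any bound on an error probability or a risk that holds throughout the model also holds under $\GG_g^n$, \emph{with $\CC\theta$ as the target}. For risks, truncate the loss and use monotone convergence.

\begin{lemma}\label{l4}
The constants $A_j$ are finite. For each $\eta>0$ there are an integer $N$ and a function $\mathcal K_j$ on $\Omega_j^N=\Omega_j\cap[-N,N]^D$ such that, for all $g$ on $\Omega_j^N$ with $\|g\|_{(p)}<\infty$,
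\[
\|\mathcal K_j\|_2\le(1+\eta)\gamma A_j,\qquad \Big|g(0)-\int\mathcal K_jg\Big|\le(1+\eta)(1-\gamma)A_j[g]_p .
\]
\end{lemma}
\begin{proof}
On a unit cube, Taylor's theorem and the equivalence of norms on polynomials bound all derivatives of order at most $p_0$ by $C([g]_p+\|g\|_2)$. Inequality \eqref{GN} is invariant under dilation and scalar multiplication, so we may normalize to $[g]_p=\|g\|_2=1$ there. Hence $A_j<\infty$.

Take a smooth $\chi$ supported in $(-1,1)^D$, with $0\le\chi\le1$ and $\chi(0)=1$. Put $\chi_N=\chi(\cdot/N)$. For $g$ on $\Omega_j^N$, the derivative bounds and Leibniz's rule give
\[
[\chi_Ng]_p\le[g]_p+CN^{-(p-p_0)}([g]_p+\|g\|_2).
\]
Apply \eqref{GN} to $\chi_Ng$, followed by the weighted arithmetic--geometric mean inequality. For large $N$ this yields
\[
|g(0)|\le(1+\eta)(1-\gamma)A_j[g]_p+(1+\eta)\gamma A_j\|g\|_2 .
\]
A linear functional dominated by a sum of two seminorms is a sum of two functionals, one dominated by each. This follows from the Hahn--Banach theorem applied to the diagonal of the product space. The functional dominated by the $L^2$ term has the form $\int\mathcal K_jg$ by the Riesz representation theorem.
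\end{proof}

\section{Proof of Proposition \ref{p1}}
Since $Y-\hat m=\varepsilon+\tilde\tau+u$ and $E_\varpi\tilde\tau=0$,
\[
E\{(g-\hE g)(Y-\hat m)\}=E(g\tilde\tau)+E\{u(E_\varpi g-\hE g)\}=E\{g(\tilde\tau+b)\}.
\]
Also $\|b\|_P^2=E\{u^2\int(\varpi-\hat\varpi)^2/\varpi\,dt\}\le r_m^2r_\varpi^2$. This proves (i). If $u=0$, the derivative of $s\mapsto L_\lambda(s\tilde\tau)$ at $s=1$ is $2(1-\lambda)\|\hE\tilde\tau\|_P^2$, which proves (ii). \hfill$\square$

\section{Proof of Theorem \ref{t1}}
\step{Consistency} By \eqref{mom}, $E|P_n\xi_i-E\xi_i|\lesssim(K/n)^{1/2}$. The entries of $M|a|$ are deterministic and have a bounded sum. Hence $EW\lesssim(K/n)^{1/2}$, and \eqref{loc} gives the claim.

\step{Limiting distribution} Put $w=H^{-1}a$, $\hat w=\hat H^{-1}a$ and $\tilde\sigma^2=\operatorname{var}(w^\T\xi)$. On $\mathcal E$ we have $|w|,|\hat w|\le M|a|$ and $|\hat w-w|\le\eta_nM|a|$. By \eqref{mom} and \eqref{rep},
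\[
\hat\tau-\tau=w^\T(P_n\xi-E\xi)+O_P\{\eta_n(K/n)^{1/2}+h^p+B_\rho(h)\},
\]
and the remainder is $o_P\{(K/n)^{1/2}\}$.

For large $k$, the vectors $\Psi(x_0,t_0)$ and $\Psi(x_0,0)$ have disjoint supports. Each has boundedly many nonzero entries, which sum to one. Thus $\|a\|\asymp1$. Since $a^\T(I-J)w=a^\T H^{-1}a\gtrsim1$, we get $\|(I-J)w\|\gtrsim1$. By Lemma~\ref{l1}(i),
\[
\tilde\sigma^2\ge E\operatorname{var}(w^\T\xi\mid X,T)\gtrsim Kw^\T Rw\gtrsim K .
\]
Minkowski's inequality and \eqref{mom} give $\tilde\sigma^2\lesssim K$ and $E|w^\T\xi|^{2+c_0}\lesssim K^{1+c_0}$. The Lyapunov ratio is therefore $O\{(K/n)^{c_0/2}\}$, and the central limit theorem applies.

\step{Confidence interval} Let $\|\cdot\|_n$ be the empirical $L^2$ norm, and work on $\mathcal E$. If $\lambda>0$, then $\hat G^-a=\hat w$. If $\lambda=0$, the two vectors differ by an element of the range of $J$, and $J\hat\xi=0$. In both cases $\hat\sigma=\|\hat w^\T\hat\xi\|_n$.

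Let $\beta=\hat\phi-\phi^*$. From $\hat G\beta=P_n\xi$ and Lemma~\ref{l1}(iii),
\[
(I-J)\beta=(I-J)\hat H^{-1}P_n\xi,\qquad \lambda\beta=\hat Q^{-1}\{P_n\xi-(1-\lambda)\hat R(I-J)\beta\}.
\]
Both vectors are bounded entrywise by $M|P_n\xi|$. Hence
\[
|\hat\xi-\xi|=|\Sigma\beta|\le K(\Psi+\hat\Gamma)(\Psi+\hat\Gamma)^\T M|P_n\xi| .
\]
The row sums of $\hat Q$ are $KP_n\Psi_i$, so \eqref{Gam} gives $KP_n(\Psi_i+\hat\Gamma_i)\lesssim1$. Together with $\hat\Gamma_i\lesssim1/k$ and (B1), this yields $\|K(\Psi_i+\hat\Gamma_i)(\Psi_{i'}+\hat\Gamma_{i'})\|_n\le K^{1/2}M_{ii'}$. Since $\max_iE|P_n\xi_i|\to0$,
\[
\|\hat w^\T(\hat\xi-\xi)\|_n\le K^{1/2}|a|^\T M|P_n\xi|=o_P(K^{1/2}).
\]
Next, $\|(\hat w-w)^\T\xi\|_n\le\eta_n\sum_i(M|a|)_i\|\xi_i\|_n=o_P(K^{1/2})$. Finally, the von Bahr--Esseen inequality gives
\[
E\big|K^{-1}\{P_n(w^\T\xi)^2-E(w^\T\xi)^2\}\big|^{1+c_0/2}\lesssim(K/n)^{c_0/2}\to0,
\]
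and $E(w^\T\xi)=o(1)$. Thus $\hat\sigma=\tilde\sigma+o_P(K^{1/2})$. \hfill$\square$

\section{Proof of Theorem \ref{t2}}
\step{Upper bound} The estimator $\check\tau$ is bounded, and the events $\mathcal E$ hold at all resolutions with probability $1-O(1/n)$. We may therefore work on their intersection. Let $\bar h=(\log n/n)^{1/(2p+D)}$ for the loss $q=\infty$, and $\bar h=n^{-1/(2p+D)}$ otherwise. Let $h_+=(\Delta^+)^{1/p}$ if $\rho=0$, and $h_+=0$ if $\rho=\infty$. With $\max\emptyset=0$, define
\[
h(x)=\max\big\{h\in(0,1]:h^p\le\min\{e_m(h),u^*(x)\}e_\varpi(h)\big\},\qquad h_*(x)=\max\{\bar h,h_+,h(x)\}.
\]
Take $L\ge\max(3C_1,2ch_0^{-p})$. If $h_s>h_*(x)$, each term in brackets in \eqref{loc} is at most $h_s^p$, so $|\hat\tau_s-\tau|\le Lh_s^p+W_s$. The rule \eqref{clip} implies
\[
|\check\tau_s-\tau|\le\max\big\{|\hat\tau_s-\tau|,\ |\check\tau_{s-1}-\tau|-Lh_{s-1}^p\big\}.
\]
Since $|\check\tau_0-\tau|\le Lh_0^p$, induction gives $|\check\tau_s-\tau|\le Lh_s^p+\sum_{1\le s'\le s}W_{s'}$ as long as $h_s>h_*(x)$. All later steps together move the estimate by $O\{h_*(x)^p\}$. Hence
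\begin{equation}\label{adapt}
|\check\tau-\tau|\lesssim\bar h^p+h_+^p+h(x)^p+\sum_{s\ge1:\,h_s>\bar h}W_s .
\end{equation}

By \eqref{mom}, $E|\xi_i|^s\le s!\,C^sK^{s-1}$ for integers $s\ge2$. Bernstein's inequality then gives $\sup_{x,t}(EW^q)^{1/q}\lesssim(K/n)^{1/2}$ for $q<\infty$. With a union bound, it also gives $E\|W\|_\infty\lesssim(K\log n/n)^{1/2}$. These bounds grow geometrically with the resolution, so the sum in \eqref{adapt} contributes $O(\bar h^p)$ to each risk.

It remains to bound $h(x)^p$. Suppose $h=h(x)>0$, and put $y=\min\{e_m(h),u^*(x)\}$, so that $h^p\le ye_\varpi(h)$. If $y\le r_m$, then $(h,1)$ is feasible in \eqref{Delta}. Otherwise $h'=(r_m/y)^{2/d}$ lies in $[h,1]$ and has $e_m(h')=y$, so $(h,h')$ is feasible. In both cases
\[
h(x)^p\le\Delta_q\max\{1,u^*(x)/r_m\}^{2/q}.
\]
Thus $h(x)^p\le\Delta_\infty$ at every $x$. The maximal inequality gives $\|h(\cdot)^p\|_q\lesssim\Delta_q$.

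\step{Lower bound: sampling term} Take $f\equiv1$ and $t_*=\min(t_0,1/2)$, with $t_*=1/2$ for the global losses. Let $\varphi_0$ be smooth and nonincreasing on $[0,\infty)$, with $\varphi_0(0)=1$ and $\varphi_0=0$ on $[t_*,\infty)$. Let $\varphi_1:\RR^d\to[0,1]$ be smooth, supported in $(-1,1)^d$ and equal to one on $[-1/2,1/2]^d$. For $h\le h'\le1$ and a small constant $\eta>0$, put
\[
\theta_{h,h',x'}(x,t)=\eta^2h^p\,\varphi_1\{(x-x')/h'\}\,\varphi_0(t/h).
\]
Its H\"older norm is $O(\eta^2)$. Also $|\CC\theta_{h,h',x'}|=\eta^2h^p$ when $\|x-x'\|_\infty\le h'/2$ and $t\ge t_*$. Write $\theta^\circ=\theta-\hE\theta$. Assumption~\ref{a4} gives $\|\theta^\circ\|_{(p)}\lesssim\|\theta\|_{(p)}$. If $\theta^\circ\in\Lambda$, then $\GG_{\theta^\circ}\in\PP$, with exact nuisance estimates and $\tau=\CC\theta$.

Let $\theta$ range over sums of $\theta_{h,h,x'}$ over subsets of a grid of spacing $2h$ through $x_0$. The supports are disjoint, so $\GG_{\theta^\circ}\in\PP$ for small $\eta$. Adding one bump changes the law of the sample by Kullback--Leibler divergence $O(\eta^4nh^{2p+D})$, and changes $\tau$ by $\eta^2h^p$ on a set of volume of order $h^d$.

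With $h=n^{-1/(2p+D)}$, the two-point bound and Assouad's lemma give pointwise and $L^1$ risks of order at least $h^p$. The $L^q$ risks are no smaller than the $L^1$ risk. With $h=(\log n/n)^{1/(2p+D)}$, the divergence is a small multiple of the logarithm of the number of single bumps. Fano's method then gives $L^\infty$ risk of order at least $h^p$. See \citet[Theorems 2.2, 2.12 and 2.5]{tsybakov} for these three bounds.

\step{Lower bound: the term $\Delta_q$} Let $(h,h')$ be feasible in \eqref{Delta}, and put $g=\theta_{h,h',x_0}^\circ$. Then $g=u_0v$, where
\[
u_0=\eta\,e_m(h')\,\varphi_1\{(x-x_0)/h'\},\qquad v=\frac{\eta h^p}{e_m(h')}\big\{\varphi_0(t/h)-\hE\varphi_0(\cdot/h)\big\}.
\]
We have $|u_0|,|v|\le\eta$, $\|u_0\|_2\lesssim\eta r_m$ and $\hE v^2\lesssim\eta^2e_\varpi(h)^2h\le\eta^2r_\varpi^2$. For small $\eta$, Lemma~\ref{l3} with $\theta=0$ gives laws $P_\varsigma\in\PP$ with $\tau=0$. The law $\GG_g$ also belongs to $\PP$, with $\tau=\CC g$. Under $\GG_g^n$, the worst-case risk of an estimator therefore bounds its expected distance both to $0$ and to $\CC g$. That risk is at least $\|\CC g\|_q/2\gtrsim h^p(h')^{d/q}$. At $(x_0,t_0)$ it is at least $\eta^2h^p/2$. Take the supremum over $(h,h')$.

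\step{Lower bound: the term $\Delta^+$} Choose $h$ with $h^p=\Delta^+$, so that $h^p\le r_\varpi$ and $h^{p+1/2}\le r_\varpi^2$. Put
\[
\theta=ct/2,\qquad \varphi=\eta^2\{h^p\varphi_0(t/h)-r_\varpi^2t\},\qquad u_0=\{-\hE(\theta\varphi^\circ)\}^{1/2},\qquad v=\varphi^\circ/u_0 .
\]
Under $\hat\varpi(\cdot\mid x)$, the variance of $T$ is bounded below. The covariance of $T$ and $\varphi_0(T/h)$ is nonpositive because $\varphi_0$ is nonincreasing. Hence $\eta r_\varpi\lesssim u_0\lesssim\eta$, and
\[
|v|\lesssim\eta(h^p+r_\varpi^2)/r_\varpi\lesssim\eta,\qquad (\hE v^2)^{1/2}\lesssim\eta(h^{p+1/2}+r_\varpi^2)/r_\varpi\lesssim\eta r_\varpi .
\]
Moreover $\hE(\theta v)=-u_0$. For small $\eta$, Lemma~\ref{l3} gives laws $P_\varsigma\in\PP^+$ with $m=\hat m$ and $\tau=\CC\theta$. Here $g=(\theta+\varphi)^\circ$, and $\GG_g\in\PP^+$ has $\tau=\CC(\theta+\varphi)$. The two targets differ by at least $\eta^2\Delta^+$ wherever $t\ge t_*$. The argument of the previous step completes the proof. \hfill$\square$

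\section{Proof of Theorem \ref{t3}}
The hypotheses imply $\delta\to0$. We have $\delta=h^{p+D/2}$, $\delta^\gamma=h^p$, $\mathsf C\asymp1$ and $nh^D\to\infty$. Put $y_0=(x_0,0)$ and $y_1=(x_0,t_0)$. Define $\delta_j$ and $h_j\asymp h$ by
\[
\delta_j^2=\delta^2S_j/(S_0+S_1),\qquad \nu_jc^2h_j^{2p+D}=\delta_j^2 .
\]
Substitution gives
\begin{equation}\label{alloc}
A_jch_j^p=\mathsf C\delta^{\gamma-2}\delta_j^2,\qquad \sum_jA_jch_j^p=\mathsf C\delta^\gamma,\qquad \sum_j\frac{A_j^2}{\nu_jh_j^D}=\mathsf C^2\delta^{2\gamma-2}.
\end{equation}
Fix a small $\eta>0$. In this section, constants may depend on $\eta$.

\step{Upper bound} Take the kernels of Lemma~\ref{l4}, extended by zero, and put
\[
\bar V_j(y)=h_j^{-D}\mathcal K_j\{(y-y_j)/h_j\},\qquad \bar V=\bar V_1-\bar V_0,\qquad V=\bar V_1/\nu_1-\bar V_0/\nu_0 .
\]
For large $n$, the two supports are disjoint subsets of $[0,1]^D$. Let $\hat\theta=\Psi^\T\hat\phi$ be the fit with $\rho=\infty$ and $k=\lceil1/h\rceil$. Define
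\begin{equation}\label{onestep}
\hat\tau^\star=\int\bar V\hat\theta+P_n\big\{(V-\hE V)(Y-\hat m)-V\hat\theta\big\}.
\end{equation}
With $U=Vu-(\hE V)(Y-\hat m)$ and $\mathcal L(g)=P_n(Vg)-\int\bar Vg$,
\begin{equation}\label{four}
\hat\tau^\star-\tau(x_0,t_0)=\Big\{\int\bar V\tilde\tau-\tau(x_0,t_0)\Big\}+P_nU+\mathcal L(\tilde\tau-\hat\theta)+P_n(V\varepsilon).
\end{equation}

To obtain uniformity, consider any sequence of laws in $\PP_f$. As functions of $y\in\Omega_j^N$, both $u(y_j+h_jy)$ and $(f\varpi)(y_j+h_jy)-\nu_j$ are bounded and tend to zero in $L^2$. This follows from $e_m(h),e_\varpi(h)\to0$, the continuity of $f$ at $x_0$, and Assumption~\ref{a4}. By dominated convergence and \eqref{alloc}, for large $n$,
\[
\|V\|_P\le\mathsf v:=(1+2\eta)\gamma\mathsf C\delta^{\gamma-1}\asymp h^{-D/2},\qquad \|Vu\|_P=o(\mathsf v),\qquad \int|Vf\varpi-\bar V|=o(1).
\]
Since $V$ vanishes for $t$ outside a set of measure $O(h)$, we also have $\|\hE V\|_P\lesssim h^{1/2}\mathsf v$.

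By Lemma~\ref{l4} and \eqref{alloc}, the first term of \eqref{four} is at most $(1+\eta)(1-\gamma)\mathsf C\delta^\gamma$ in absolute value. For the second term, $|EU|=|E(Vb)|\le\mathsf v\,r_mr_\varpi$ by Proposition~\ref{p1}. Since $\|U\|_P=o(\mathsf v)$, we have $P_nU-EU=o_P(\mathsf v n^{-1/2})=o_P(\delta^\gamma)$.

For the third term, $E|\mathcal L(g)|=o(1)\|g\|_\infty$ uniformly over deterministic $g$. Write $\tilde\tau-\hat\theta=\zeta-\Psi^\T\beta$, where $\beta=\hat Q^{-1}P_n\xi$ on $\mathcal E$. Only boundedly many $\Psi_i$ meet the support of $V$. By Lemma~\ref{l1} and \eqref{mom}, their coefficients satisfy $\beta_i=O_P(h^p+K^{1/2}\delta)=O_P(h^p)$. The third term is therefore $o_P(\delta^\gamma)$.

For the fourth term, $V\varepsilon/\mathsf v$ is centred, with variance at most $\sigma^2$. The conditional third moment of $\varepsilon$ is bounded, so the Lindeberg sum is at most a constant times
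\[
\sum_j\int\mathcal K_j^2\min\{1,|\mathcal K_j|(nh^D)^{-1/2}\}\to0 .
\]
Every subsequential limit of $\sqrt nP_n(V\varepsilon)/\mathsf v$ is thus centred normal with variance at most $\sigma^2$. Finally,
\[
(1+\eta)(1-\gamma)\mathsf C\delta^\gamma+\mathsf v\,r_mr_\varpi+\mathsf v\,z_{\alpha/2}\sigma n^{-1/2}\le(1+2\eta)\mathsf C\delta^\gamma ,
\]
and $\mathsf vn^{-1/2}\lesssim\delta^\gamma$. At $\ell=(1+3\eta)\mathsf C\delta^\gamma$, each tail probability therefore has upper limit strictly below $\alpha/2$. Hence $\ell_n(\alpha)\le(1+3\eta)\mathsf C\delta^\gamma$ for large $n$.

\step{Lower bound: two effect functions} By scaling in \eqref{GN}, choose compactly supported $g_j$ on $\Omega_j$ with $[g_j]_p=\|g_j\|_2=1$ and $g_j(0)\ge(1-\eta)A_j$. Put
\[
\bar g(y)=ch_1^pg_1\{(y-y_1)/h_1\}-ch_0^pg_0\{(y-y_0)/h_0\}.
\]
The two supports shrink to distinct points, and the derivatives of order at most $p_0$ tend to zero uniformly. Thus $\bar g\in\Lambda$ for large $n$. Write $\|\cdot\|$ for the norm of $L^2(f\hat\varpi)$. Then $\|\bar g\|=\{1+o(1)\}\delta$, and $\CC\bar g(x_0,t_0)\ge(1-\eta)\mathsf C\delta^\gamma$ by \eqref{alloc}.

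Let $t^\circ=t-\hE t$. For each $x$, remove the projection of $\bar g$ on the span of $1$ and $t$:
\[
\Pi\bar g=\hE\bar g+t^\circ\,\frac{\hE(\bar gt^\circ)}{\hE\{(t^\circ)^2\}},\qquad g=(1-\eta)(\bar g-\Pi\bar g).
\]
The function $\bar g$ vanishes for $t$ outside a set of measure $O(h)$. Assumption~\ref{a4} therefore gives $\|\Pi\bar g\|_{(p)}\lesssim h$ and $\|\Pi\bar g\|_\infty\lesssim h^{p+1}$. Consequently
\begin{equation}\label{gprop}
\|g\|\le\{1-\eta+o(1)\}\delta,\qquad \hE g^2\lesssim h^{2p+1},\qquad \CC g(x_0,t_0)\ge\{(1-\eta)^2+o(1)\}\mathsf C\delta^\gamma .
\end{equation}
Also $g$ vanishes for $x$ outside a cube $\mathcal B$ of side $O(h)$. Let $\theta_0$ be the positive multiple of $t^\circ$ with $\|\theta_0\|_{(p)}=\eta c/2$. For large $n$, the functions $\theta_\pm=\theta_0\pm g$ belong to $\Lambda$. They satisfy $\hE\theta_\pm=0$, and $\hE(\theta_0g)=0$.

\step{Lower bound: nuisance perturbations} We use the nuisance errors to conceal the fraction $\kappa=r_mr_\varpi/\delta$ of the difference between $\theta_+$ and $\theta_-$. Put
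\[
b_\pm=\kappa\Big\{\mp g+\theta_0\,\frac{\hE g^2}{\hE\theta_0^2}\Big\}.
\]
Then $\hE b_\pm=0$ and $\hE(\theta_\pm b_\pm)=0$. The second identity will keep $\tilde\tau$ smooth. Uniformly in $x$, we have $|b_\pm|\lesssim\kappa h^p$ and $\hE b_+^2=\hE b_-^2=\{1+o(1)\}\kappa^2\hE g^2$.

Let $\iota=(r_\varpi h^{-1/2})^{1/2}$, which tends to zero. For $x\in\mathcal B$, define
\[
u_0=\frac{(\hE b_\pm^2)^{1/2}+\iota\kappa h^{p+1/2}}{(1-\eta/2)\,r_\varpi},\qquad v_\pm=b_\pm/u_0,
\]
and set both to zero elsewhere. From \eqref{gprop} and $\kappa\delta=r_mr_\varpi$,
\begin{gather*}
\hE v_\pm^2\le(1-\eta/2)^2r_\varpi^2,\qquad |v_\pm|\lesssim\iota\to0,\\
\|u_0\|\le\frac{1-\eta+o(1)}{1-\eta/2}\,r_m,\qquad |u_0|\lesssim r_mh^{-d/2}\to0 .
\end{gather*}
For large $n$, Lemma~\ref{l3} applies to $(\theta_\pm,u_0,v_\pm)$. Since $\hE(\theta_\pm v_\pm)=0$, the resulting laws have $\tilde\tau=\theta_\pm$ and $|u|=u_0$. They all belong to $\PP_f$.

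\step{Lower bound: testing} Suppose an estimator meets both tail bounds over $\PP_f$ with some $\ell<\CC g(x_0,t_0)$. It then meets them under $\GG^n_{\theta_\pm+b_\pm}$, with targets $\CC\theta_\pm(x_0,t_0)$. Comparing the estimator with $\CC\theta_0(x_0,t_0)$ gives a test between these two laws whose error probabilities sum to at most $\alpha$.

The two laws have the same design, and their regression functions differ by $2(1-\kappa)g$. Let $\Phi$ be the standard normal distribution function. Apply the Neyman--Pearson lemma conditionally on the design, and then Jensen's inequality to the convex function $s\mapsto\Phi(-\sqrt s)$. For every test, the sum of the error probabilities is at least
\[
2E\,\Phi\Big\{-\frac{(1-\kappa)(nP_ng^2)^{1/2}}{\sigma}\Big\}\ge2\Phi\Big\{-\frac{(1-\kappa)\sqrt n\,\|g\|}{\sigma}\Big\}=2\Phi\big(-z_{\alpha/2}\|g\|/\delta\big)>\alpha .
\]
Here we used $(1-\kappa)\delta=z_{\alpha/2}\sigma n^{-1/2}$ and $\|g\|<\delta$. This is a contradiction, so $\ell_n(\alpha)\ge\{(1-\eta)^2+o(1)\}\mathsf C\delta^\gamma$ by \eqref{gprop}. Letting $\eta\to0$ in both bounds proves the theorem. \hfill$\square$

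\end{document}
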